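# Long horizons from short episodes: Extrapolation, reversibility and the cost of mis-specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the value function of a Markov reward process with effective horizon $H$ from $n$ stationary episodes of length $K$, using a function class that may be mis-specified. Temporal difference (TD) methods inflate the squared approximation error by a factor of order $1+H/K$, however large $n$ is. We determine when additional episodes can compensate for their shortness. For reversible chains, the minimax factor is of order $1+H/(K\min\{K,\log n\})$. Episodes of length about $H/\log n$ therefore suffice for a bounded factor, down to a barrier at $\sqrt H$. More generally, if the numerical range of the transition operator lies in a lens of half-angle $\theta$, the factor is of order $1+H/(K\min\{K,\log n\}^{1-2\theta/\pi})$. The upper bound holds for arbitrary bounded classes and uses multi-step returns with signed weights. The lower bound holds for every estimator and matches it up to universal constants.

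## 1 Introduction

Long-run quantities often have to be estimated from short recordings. Molecular simulations run many brief trajectories in parallel to study much slower processes [21, 15]. User identifiers may expire before long-term outcomes are observed, and replay buffers often store sequences of a fixed length. In such settings it is easier to collect more episodes than longer ones.

We study this trade-off for policy evaluation. The target is the value function $V$ of a discounted Markov reward process with effective horizon $H=(1-\gamma)^{-1}$. On a large state space one works with a function class $\mathcal F$ and seeks a guarantee of the form
$$
\|\widehat f-V\|^2\le \alpha\cdot\min_{f\in\mathcal F}\|f-V\|^2+\text{statistical error}.
$$
The *approximation factor* $\alpha$ measures the cost of mis-specification.

For linear classes and episodes of length $K$, the classical contraction argument [22] shows that $K$-step TD has $\alpha\lesssim 1+H/K$. For $K=1$, a factor of order $H$ is unavoidable in the worst case [16]. These facts suggest that episodes must be as long as the horizon, and that their number affects only the statistical error. We ask whether this is so: *can many short episodes replace long ones, and at what rate?*

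### 1.1 A preview

**Non-negative weights do not see past the episode.** Take states $(s,w)\in\{\pm1\}^2$ with the uniform law, where $s$ never changes and $w$ is redrawn at each step. This chain is reversible. The reward $(1-\gamma)s$ gives $V=s$. The single feature $s+\sqrt{K/H}\,w$ approximates $V$ with squared error at most $K/H$.

Consider TD based on any convex combination of $k$-step returns with $k\le K$. Its fixed point has coefficient $a/(a+K/H)$ for some $0<a\le1-\gamma^K\le K/H$. The coefficient is at most $1/2$, so $\alpha\ge H/(4K)$ even with infinite data.

**Signed weights do.** Let $T_m$ be the Chebyshev polynomial of degree $m\le K$, and put $\ell=\lfloor K/m\rfloor$. The polynomial
$$
p(z)=1-T_m(z^\ell)/T_m(\gamma^{-\ell})
$$
vanishes at $1/\gamma$, so it defines a valid $K$-step Bellman equation (see Section 2.3). For a reversible transition operator $P$,
$$
\|I-p(P)\|\le 1/T_m(\gamma^{-\ell})\le(1+m^2\ell/H)^{-1}.
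$$
This is the contraction of TD with look-ahead of order $Km$. The coefficients of $p$ grow exponentially in $m$, which limits $m$ to order $\log n$. We show that no estimator improves on this trade-off, and we determine how it changes as reversibility is relaxed.

### 1.2 Related work

Approximation factors for projected fixed points go back to Tsitsiklis and Van Roy [22]. Mou, Pananjady and Wainwright [16] and Amortila, Jiang and Szepesvári [2] proved lower bounds for data consisting of single transitions. Duan and Wainwright [9] analyzed kernel estimates based on weighted $K$-step Bellman operators, including data from multiple episodes. We use their operators but remove the restriction that the weights be non-negative. To our knowledge, the dependence of the optimal factor on $\log n$ has not been identified before.

Reversibility makes TD a gradient method [17]. With a known model, spectral conditions allow value iteration to be accelerated [11, 1], and Faber polynomials give related bounds for Krylov methods [6]. These results do not address sampling noise or lower bounds against all estimators. Memory corrections in molecular simulation [15] provide empirical evidence that combining several lags helps.

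Logarithmic gains from signed weights are known in the prediction of unseen species [18], and a similar gain appears in learning populations of Bernoulli parameters [23]. Our lower bound follows the duality between polynomial inequalities and two-point tests described by Polyanskiy and Wu [19]. The inequality that we prove combines Szegő's exponent at a corner [20] with the effect of restricted coefficients studied by Borwein and Erdélyi [7]. Hiding latent states by random relabeling is also a known device [16, 10].

### 1.3 Our contributions and paper organization

We measure non-reversibility by an angle $\theta\in[0,\pi/2]$ and define
$$
\kappa:=1-\frac{2\theta}{\pi},\qquad K_{\rm eff}:=K\min\{K,\log n\}^{\kappa}.\tag{1}
$$
Our main result is that the minimax approximation factor is of order $1+H/K_{\rm eff}$. Theorem 1 attains this factor without convexity of the class or normality of $P$. Theorem 2 shows that it cannot be improved, even for a class of two functions.

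**Paper organization:** Section 2 sets up the problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 proves them. Three auxiliary lemmas are proved in the appendices.

**Notation:** The symbols $c,C,\lesssim,\asymp$ refer to universal constants, which do not depend on $\theta$. Inner products and norms are those of $L^2(\mu)$. For a polynomial $p(z)=\sum_kp_kz^k$, we write $\|p\|_1=\sum_k|p_k|$.

## 2 Background and problem set-up

### 2.1 Markov reward processes and episodic data

Let $P$ be a transition matrix on a finite set $\mathcal X$ of arbitrary size, with stationary law $\mu$. Fix $\gamma\in[1/2,1)$ and a reward with $|r|\le1-\gamma$, so that $V=(I-\gamma P)^{-1}r$ satisfies $|V|\le1$.

We observe $n$ independent episodes $(X_0^i,\dots,X_K^i)$ with $X_0^i\sim\mu$. The reward is known, as is a closed class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. The pair $(P,\mu)$ is unknown. With independent random signs $\varsigma_i$, define
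$$
\mathcal R_n(\mathcal F):=\frac1{\sqrt n}+\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\varsigma_if(X_0^i)\Big|.
$$

### 2.2 A scale of reversibility

The numerical range of $P$ is $W(P)=\{\langle u,Pu\rangle:\|u\|=1\}$, where $u$ is complex-valued. For $\theta\in[0,\pi/2]$, define the lens
$$
L_\theta:=\{z\in\mathbb C:\ |z|\le1,\ \ 2|\operatorname{Im}z|\cos\theta\le(1-|z|^2)\sin\theta\}.
$$
It is convex, increases with $\theta$, and has half-angle $\theta$ at its vertices $\pm1$.

> **(SEC($\theta$))** The numerical range satisfies $W(P)\subseteq L_\theta$.

Since $L_0=[-1,1]$, condition SEC(0) is reversibility. Since $L_{\pi/2}$ is the unit disc, every chain satisfies SEC($\pi/2$). For intermediate examples, suppose that $P_0$ satisfies the usual sector condition $|\operatorname{Im}\langle u,P_0u\rangle|\le t\operatorname{Re}\langle u,(I-P_0)u\rangle$. Then its lazy version satisfies SEC($\theta$) with $\tan\theta=2t$, because $|z|^2\le\operatorname{Re}z$ on the numerical range of a lazy chain.

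We use three elementary facts.

**(F1)** The lens is closed under conjugation and multiplication (cf. [4]). Indeed, for $z,w\in L_\theta$,
$$
2|\operatorname{Im}zw|\cos\theta\le\{|z|(1-|w|^2)+|w|(1-|z|^2)\}\sin\theta\le(1-|zw|^2)\sin\theta .
$$

**(F2)** The map $\zeta(z)=(z-1)/(z+1)$ sends $L_\theta\setminus\{-1\}$ onto the closed sector $\Sigma_\theta=\{|\arg(-\zeta)|\le\theta\}$. With $\omega:=1+\kappa\in[1,2]$, the power $\zeta^{1/\omega}$ maps $\mathbb C\setminus\Sigma_\theta$ onto the open right half-plane.

**(F3)** By Bernstein's inequality, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit disc.

### 2.3 Multi-step estimates with signed weights

Let $p(z)=(1-\gamma z)q(z)$ be a real polynomial of degree at most $K$. Then $V$ satisfies $p(P)V=q(P)r$. The weighted Bellman equations of [9] correspond to $p(z)=1-\sum_{k=1}^Kw_k(\gamma z)^k$ with $w$ in the probability simplex. We allow coefficients of either sign.

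To compare two candidates $f,g\in\mathcal F$, set
$$
\widehat\Psi(f,g):=\frac1n\sum_{i=1}^n(f-g)(X_0^i)\Big\{\sum_{k}p_k\,(f+g)(X_k^i)-2\sum_kq_k\,r(X_k^i)\Big\}.
$$
Its expectation is $\Psi(f,g)=\langle f-g,\,p(P)(f+g-2V)\rangle$. Our estimate is
$$
\widehat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F}\ \widehat\Psi(f,g).\tag{2}
$$
Min-max rules of this kind are familiar from Bellman residual minimization [3] and from estimation by pairwise tests [5].

## 3 Non-asymptotic upper bounds

### 3.1 Statement of upper bound

**Theorem 1.** *For each integer $1\le m\le K$ there is a polynomial $p$, depending only on $(m,K,\gamma,\theta)$, such that under SEC($\theta$) the estimate (2) satisfies*
$$
\mathbb E\|\widehat f-V\|^2\le C\Big(1+\frac{H}{Km^{\kappa}}\Big)\Big\{\min_{f\in\mathcal F}\|f-V\|^2+5^m\,\mathcal R_n(\mathcal F)\Big\}.
$$

Whenever $\mathcal R_n(\mathcal F)$ decays polynomially, one can take $m\asymp\min\{K,\log n\}$ and retain a polynomially decaying statistical term.

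**Proof overview:** We would like to run TD($\lambda$) with a memory of $Km^\kappa$ steps, which is longer than an episode. We therefore approximate its operator $B$ by a polynomial of degree $K$ in $P$. Since $B$ may be nearly singular, a small constant error in norm could destroy its positivity. We arrange for the error to have the form $B\eta B$ with $\|\eta\|\le1/2$, which preserves positivity even when $P$ is not normal.

### 3.2 Consequences for finite classes

In both corollaries, assume SEC($\theta$), $|\mathcal F|\le N$ with $N\ge2$, and $\min_{f\in\mathcal F}\|f-V\|\le\varepsilon\le1$.

**Corollary 1.** *If $n\ge\max\{3,(\log N)^2/\varepsilon^8\}$, then the choice $m=\min\{K,\lceil(\log n)/8\rceil\}$ gives*
$$
\mathbb E\|\widehat f-V\|^2\le C\min\{1,\ \varepsilon^2(1+H/K_{\rm eff})\}.
$$

If $\varepsilon$ is known, the angle need not be.

**Corollary 2.** *For each $1\le m\le K$ there is an estimate $\widetilde f$, depending on $\varepsilon$ but not on $\theta$, such that*
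$$
\|\widetilde f-V\|^2\le C\varepsilon^2\Big(1+\frac{H}{Km^\kappa}\Big)
$$
*with probability at least $1-2(m+1)N^2\exp\{-n\varepsilon^4/(512\cdot25^m)\}$.*

## 4 Minimax lower bounds

### 4.1 Set-up and statement of lower bound

Define the minimax risk
$$
\mathfrak M:=\sup_{\mathcal X,\,r,\,|\mathcal F|\le N}\ \inf_{\widehat V}\ \sup_{(P,\mu)}\ \mathbb E\|\widehat V-V\|^2 .
$$
The inner supremum is over chains satisfying SEC($\theta$) and $\min_{f\in\mathcal F}\|f-V\|\le\varepsilon$. The estimator observes the states themselves, knows all parameters, and may return a function outside $\mathcal F$.

**Theorem 2.** *For all $\theta\in[0,\pi/2]$, $\varepsilon\in(0,1]$, $N\ge2$ and $n\ge\max\{3,K\}$,*
$$
\mathfrak M\ge c\min\{1,\ \varepsilon^2(1+H/K_{\rm eff})\}.
$$
*This remains true if every entry of $P$ is required to be positive.*

The state space in the construction grows with $n$. Some growth is necessary, since on a fixed state space the transition matrix can eventually be learned.

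### 4.2 Comparison with upper bound

For $n\ge\max\{3,K,(\log N)^2/\varepsilon^8\}$, Corollary 1 and Theorem 2 give
$$
\boxed{\ \mathfrak M\asymp\min\Big\{1,\ \varepsilon^2\Big(1+\frac{H}{K\min\{K,\log n\}^{1-2\theta/\pi}}\Big)\Big\}.\ }\tag{3}
$$
The factor multiplying $\varepsilon^2$ is bounded exactly when $K_{\rm eff}\gtrsim H$. This determines the required episode length.

| Chains | $K_{\rm eff}$ | Length needed for a bounded factor |
|---|---|---|
| Reversible | $K\min\{K,\log n\}$ | $\max\{\sqrt H,\ H/\log n\}$ |
| SEC($\theta$) | $K\min\{K,\log n\}^\kappa$ | $\max\{H^{1/(1+\kappa)},\ H/(\log n)^\kappa\}$ |
| Arbitrary | $K$ | $H$ |

For reversible chains with $\sqrt H\ll K\ll H$, and within the range of (3), a bounded factor costs $\exp\{\Theta(H/K)\}$ episodes. For $K\ll\sqrt H$, no number of episodes suffices uniformly over state spaces.

## 5 Proofs

### 5.1 Proof of Theorem 1

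Write $A=p(P)$ and $\Delta_n=\sup_{f,g\in\mathcal F}|\widehat\Psi(f,g)-\Psi(f,g)|$. Let $f^*$ be a closest point of $\mathcal F$ to $V$, and put $\varepsilon_*=\|f^*-V\|$.

**Lemma 1.** *Suppose that for some $a>0$ and all real $u$,*
$$
\langle u,Au\rangle\ge a\|u\|^2\quad\text{and}\quad\|A^*u\|^2\le5\langle u,Au\rangle.\tag{4}
$$
*Then $\|\widehat f-V\|^2\le2\varepsilon_*^2+(80\varepsilon_*^2+8\Delta_n)/a$. Moreover, $\mathbb E\Delta_n\le C\|p\|_1\mathcal R_n(\mathcal F)$.*

*Proof.* For $f\in\mathcal F$ and $u=f-f^*$, the second inequality in (4) gives
$$
\Psi(f,f^*)=\langle u,Au\rangle+2\langle A^*u,f^*-V\rangle\ge\tfrac12\langle u,Au\rangle-10\varepsilon_*^2.\tag{5}
$$
Since $\Psi$ is antisymmetric, $\max_g\Psi(f^*,g)\le10\varepsilon_*^2$. The definition of $\widehat f$ then yields $\Psi(\widehat f,f^*)\le10\varepsilon_*^2+2\Delta_n$. Applying (5) to $\widehat f$ gives $a\|\widehat f-f^*\|^2\le40\varepsilon_*^2+4\Delta_n$, and the first claim follows.

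Next, the identity $q(z)=p(z)\sum_{k\ge0}\gamma^kz^k$ shows that $\|q\|_1\le H\|p\|_1$. Hence $\widehat\Psi$ is a linear combination, of total absolute weight at most $8\|p\|_1$, of empirical means of products $f(X_0)g(X_k)$ with $f\in\mathcal F$ and $g\in\mathcal F\cup\{Hr\}$.

Fix $k$ and use $4xy=(x+y)^2-(x-y)^2$. Both $X_0$ and $X_k$ have law $\mu$. Symmetrization and the contraction inequality [14, Theorem 4.12] therefore bound the expected uniform deviation of these means by $C\mathcal R_n(\mathcal F)$. Summing with the weights proves the second claim. ∎

It remains to construct $p$ satisfying (4) with
$$
\|p\|_1\le2\cdot5^m\quad\text{and}\quad 1/a\le C\{1+H/(Km^\kappa)\}.\tag{6}
$$

If $m<30$, take $p(z)=1-(\gamma z)^K$. Since $P$ is a contraction, (4) holds with $a=1-\gamma^K\ge K/(K+H)$, which gives (6). For larger $m$ we use the following lemma, proved in Appendix A.

**Lemma 2.** *For $m\ge30$ there are a number $M\ge m^\omega/300$ and a real polynomial $Q$ of degree at most $m$ such that $Q(1+1/M)=1$ and*
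$$
|Q(y)|\le\tfrac15|b(y)|\quad\text{on }L_\theta,\qquad\text{where }b(y):=\frac{M(1-y)}{1+M(1-y)}.
$$

**The polynomial.** The only pole of $b$ is a zero of $1-Q$. Thus $\widetilde p:=b(1-Q)$ is a polynomial of degree at most $m$, with $\widetilde p(1)=0$. Set
$$
\ell=\lfloor K/m\rfloor\ge K/(2m),\qquad p(z)=\widetilde p\big((\gamma z)^\ell\big).
$$
Then $p$ has degree at most $K$ and vanishes at $1/\gamma$. Since $|\widetilde p|\le2$ on $[-1,1]$, fact (F3) gives $\|p\|_1\le2(m+1)(1+\sqrt2)^m\le2\cdot5^m$.

**The ideal operator.** Define
$$
Y=(\gamma P)^\ell,\qquad S=M(I-Y),\qquad B=b(Y)=I-(I+S)^{-1}.
$$
With $s_0=M(1-\gamma^\ell)$, we have $\langle u,Su\rangle\ge s_0\|u\|^2$, so $\|(I+S)^{-1}\|\le1/(1+s_0)$. Writing $u=(I+S)v$, we also have $\langle u,Bu\rangle=\langle v+Sv,Sv\rangle\ge\|Bu\|^2$. The same argument applies to the adjoint. Hence
$$
\langle u,Bu\rangle\ge\max\Big\{\frac{s_0}{1+s_0}\|u\|^2,\ \|Bu\|^2,\ \|B^*u\|^2\Big\},\tag{7}
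$$
and in particular $\|B\|\le1$.

**The error.** Since $Q(1)=0$, the function $\eta:=-Q/b$ is a polynomial. It is bounded by $1/5$ on $L_\theta$, and $\widetilde p=b+b^2\eta$. By (F1), the polynomial $z\mapsto\eta((\gamma z)^\ell)$ is also bounded by $1/5$ on $L_\theta$.

The Crouzeix–Palencia theorem [8] states that $\|h(P)\|\le(1+\sqrt2)\sup_{W(P)}|h|$ for every polynomial $h$. Therefore
$$
A=B+B\,\eta(Y)\,B,\qquad\|\eta(Y)\|\le(1+\sqrt2)/5\le1/2 .
$$
Together with (7), this gives
$$
\langle u,Au\rangle\ge\langle u,Bu\rangle-\tfrac12\|B^*u\|\|Bu\|\ge\tfrac12\langle u,Bu\rangle
$$
and
$$
\|A^*u\|^2\le\tfrac94\|B^*u\|^2\le\tfrac92\langle u,Au\rangle .
$$
So (4) holds with $1/a=2+2/s_0$. Finally,
$$
\frac1{s_0}\le\frac{1+H/\ell}{M}\le300\Big(1+\frac{2H}{Km^\kappa}\Big).
$$
This proves (6), and Lemma 1 completes the proof. ∎

### 5.2 Proofs of the corollaries

For Corollary 1, we have $5^m\le5n^{1/4}$ and $\mathcal R_n(\mathcal F)\lesssim\sqrt{(\log N)/n}$. Thus $5^m\mathcal R_n(\mathcal F)\lesssim\varepsilon^2$. Also $Km^\kappa\ge K_{\rm eff}/8$, and the squared error never exceeds $4$. The claim follows from Theorem 1.

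For Corollary 2, let $\widehat\Psi_j$ use the polynomial constructed for the exponent $\kappa_j=j/m$, where $j=0,\dots,m$. Say that $f$ *passes test $j$* if $\max_g\widehat\Psi_j(f,g)\le11\varepsilon^2$. Let $\widetilde f\in\mathcal F$ pass the longest initial run of tests $0,1,2,\dots$.

Each summand of $\widehat\Psi_j$ is bounded in absolute value by $16\cdot5^m$. By Hoeffding's inequality and a union bound, all the deviations $|\widehat\Psi_j-\Psi_j|$ are at most $\varepsilon^2$ with the stated probability. We work on this event.

The lenses are nested, so (5) applies for every $j\le j_*:=\lfloor\kappa m\rfloor$, and $f^*$ passes all these tests. Hence $\widetilde f$ passes test $j_*$, and (5) gives $a\|\widetilde f-f^*\|^2\le44\varepsilon^2$ for the corresponding $a$. Since $m^{\kappa-\kappa_{j_*}}\le m^{1/m}\le2$, the claim follows from (6). ∎

### 5.3 Proof of Theorem 2

#### 5.3.1 High-level overview

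We construct two Gaussian processes. In one, the dominant mode is frozen. In the other, it decays over $H$ steps. Additional modes of total variance $O(K_{\rm eff}/H)$ make their covariances nearly equal up to lag $K$. The existence of these modes is dual to the following inequality, proved in Appendix B.

**Lemma 3.** *Let $1\le m\le K$. Let $u$ be a real polynomial of degree at most $K$, with $|\operatorname{Re}u|\le1$ on $L_\theta$ and $|u|\le e^m$ on the unit disc. Then, for a universal constant $C_0$,*
$$
|u(1)-u(x)|\le C_0Km^\kappa(1-x)\qquad\text{for all }x\in[0,1].
$$

When $m=K$, the bound on the disc follows from the bound on the lens, by (F3).

We must also prevent the estimator from identifying the modes. A *hidden model* is a finite stationary chain $(Z_k)$ with an observation map $o(\cdot)$ onto a finite set $\mathcal O$. Its reward and the members of $\mathcal F$ are functions of the observation alone. The next lemma is proved in Appendix C.

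**Lemma 4.** *Consider finitely many hidden models with the same $\mathcal O$, $r$ and $\mathcal F$, where $|\mathcal F|\le N$. Suppose that each has positive transition probabilities, satisfies SEC($\theta$), and has approximation error at most $\varepsilon$. Choose one uniformly at random, and draw from it $n$ episodes and an independent stationary state $Z$. Then $\mathfrak M$, even restricted to positive $P$, is at least the Bayes squared error of predicting $V(Z)$ from $o(Z)$ and the observations along the episodes.*

#### 5.3.2 A baseline bound

Let the hidden state be $(h,o)$. Here $h$ is uniform on $\{\pm1/2\}$ and frozen, while $o\in\{\pm1\}$ is redrawn at each step with mean $h$. This chain is reversible. Take $r=\varepsilon(1-\gamma)o$ and $\mathcal F=\{0\}$. Then $V=\varepsilon\{(1-\gamma)o+\gamma h\}$, so $\|V\|\le\varepsilon$ and
$$
\mathbb E\operatorname{Var}(V\mid o)=3\gamma^2\varepsilon^2/16.
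$$
Add a stationary restart with probability tending to zero. This makes the transitions positive and preserves both reversibility and $|V|\le\varepsilon$. Lemma 4 gives
$$
\mathfrak M\ge3\varepsilon^2/64.\tag{8}
$$

Now put
$$
m=\min\{K,\lceil3\log n\rceil\},\qquad\beta=C_0Km^\kappa/H\le4C_0K_{\rm eff}/H .
$$
If $\beta>10^{-6}$, then $H/K_{\rm eff}$ is bounded and (8) proves the theorem. We assume from now on that $\beta\le10^{-6}$.

#### 5.3.3 Matching the covariances

By Lemma 3 and homogeneity, every real polynomial $u$ of degree at most $K$ satisfies
$$
|u(1)-u(\gamma)|\le\beta\Big\{\sup_{L_\theta}|\operatorname{Re}u|+n^{-3}\|u\|_1\Big\}.
$$
As a function of the coefficients of $u$, the right side is the support function of the compact convex set
$$
\beta\operatorname{conv}\big\{\pm(\operatorname{Re}z^k)_{k=0}^K:z\in L_\theta\big\}+\beta n^{-3}[-1,1]^{K+1}.
$$
This set therefore contains $(1-\gamma^k)_{k=0}^K$. In other words, there are finitely supported non-negative measures $\sigma^\pm$ on $L_\theta$, of combined mass at most $\beta$, and numbers $|d_k|\le\beta n^{-3}$ such that
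$$
1-\gamma^k=\int\operatorname{Re}z^k\,d(\sigma^+-\sigma^-)+d_k,\qquad0\le k\le K.
$$
Writing $\delta_z$ for a point mass, define
$$
\nu_0=\delta_1+\sigma^-+2\beta\,\delta_0,\qquad\nu_1=\delta_\gamma+\sigma^++(2\beta+d_0)\,\delta_0 .
$$
The moments $c_i(k)=\int\operatorname{Re}z^k\,d\nu_i$ satisfy
$$
c_0(0)=c_1(0),\qquad|c_0(k)-c_1(k)|\le\beta n^{-3}\quad(1\le k\le K).\tag{9}
$$

#### 5.3.4 Two Gaussian chains

Fix $i\in\{0,1\}$. Write $\nu_i=\sum_ja_j\delta_{z_j}$, keeping the displayed summands separate, with $(a_1,z_1)=(1,\gamma^i)$. Consider the independent complex autoregressions
$$
Z^{(j)}_{k+1}=z_jZ^{(j)}_k+\sqrt{1-|z_j|^2}\,\xi^{(j)}_k,
$$
where the initial values and innovations have independent standard normal real and imaginary parts.

The complex Hermite polynomials form a complete orthogonal system for this Gaussian law [12]. They are the Taylor coefficients in $(s,t)$ of $\exp(sZ+t\bar Z-2st)$. One transition replaces $(s,t)$ in this expression by $(z_js,\bar z_jt)$. The joint transition operator thus has an orthogonal eigenbasis whose eigenvalues are products of the $z_j$ and their conjugates. By (F1) and convexity, it satisfies SEC($\theta$).

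The process $G_k=\sum_j\sqrt{a_j}\operatorname{Re}Z_k^{(j)}$ has autocovariance $c_i$. Let $\Gamma_i$ be the covariance matrix of $(G_0,\dots,G_K)$. The atom at zero gives $\Gamma_i\succeq\beta I$. By (9), the eigenvalues $x_j$ of $\Gamma_1^{-1/2}(\Gamma_0-\Gamma_1)\Gamma_1^{-1/2}$ satisfy
$$
\sum_jx_j^2\le(K+1)^2n^{-6}\le4n^{-4}.
$$
The Kullback–Leibler divergence for one episode is $\frac12\sum_j\{x_j-\log(1+x_j)\}\le2n^{-4}$. By Pinsker's inequality, the two laws of $G$ over $n$ episodes are within total variation distance $n^{-3/2}\le1/5$.

#### 5.3.5 Separating the value functions

Let $S_k=\operatorname{Re}Z_k^{(1)}$ be the dominant mode, so that $\|G-S\|\le2\sqrt\beta$. The marginal law of $G$ is the same in both models. Choose a common finite quantization $O$ of $G$ with $\|O-G\|\le\sqrt\beta$. Then $\|O-S\|\le3\sqrt\beta$.

With expectations taken in model $i$, define
$$
h_i(x)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E_i[\sin S_k\mid S_0=x].
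$$
These functions are $1$-Lipschitz and bounded by $1$. Set
$$
\varrho=\min\Big\{1,\frac{\varepsilon}{7\sqrt\beta}\Big\},\qquad r=\varrho(1-\gamma)\sin O,\qquad f_i=\varrho\,h_i(O),\qquad\mathcal F=\{f_0,f_1\}.
$$
The operator $(1-\gamma)(I-\gamma P)^{-1}$ is a contraction and maps $\sin S$ to $h_i(S)$. The value function $V_i$ of model $i$ therefore satisfies
$$
\|V_i-f_i\|\le2\varrho\|O-S\|\le6\varrho\sqrt\beta .
$$
Gaussian integration by parts gives $\mathbb E[Sh_0(S)]=e^{-1/2}$ and $\mathbb E[Sh_1(S)]=e^{-1/2}/(1+\gamma)$. Since $\gamma\ge1/2$, the Cauchy–Schwarz inequality yields $\|h_0(S)-h_1(S)\|\ge1/5$. Hence
$$
\|f_0-f_1\|\ge\varrho(1/5-6\sqrt\beta)\ge\varrho/10.\tag{10}
$$

#### 5.3.6 Putting together the pieces

We first pass to finite chains. In each model, take an increasing sequence of finite partitions that refine the level sets of $O$ and generate the Borel $\sigma$-field. Discard null cells. Let $\Pi_j$ be the associated conditional expectations, and define
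$$
P^{(j)}u=(1-1/j)\,\Pi_jP\Pi_ju+(1/j)\textstyle\int u\,d\mu .
$$
This is a chain on the cells with positive transition probabilities. It preserves the marginal law of $O$, and it satisfies SEC($\theta$) by convexity.

The contractions $P^{(j)}$ converge strongly to $P$. Consequently the value functions converge in $L^2$. The probability of each observation sequence also converges, because it is obtained by alternating the transition operator with multiplication by indicators.

For large $j$, we thus obtain two hidden models with $\|V_i-f_i\|\le7\varrho\sqrt\beta\le\varepsilon$, whose observation laws over $n$ episodes are within total variation distance $1/2$.

Let $v$ be any predictor in the experiment of Lemma 4. The test observation $O$ is independent of the episodes in each model and has the same law in both. The pointwise inequality $(v-f_0)^2+(v-f_1)^2\ge(f_0-f_1)^2/2$ and (10) give
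$$
\frac12\sum_{i=0}^1\mathbb E_i\{v-f_i(O)\}^2\ge\frac18\|f_0-f_1\|^2\ge\frac{\varrho^2}{800}.
$$
Since $(v-V_i)^2\ge\frac12(v-f_i)^2-(f_i-V_i)^2$, Lemma 4 yields
$$
\mathfrak M\ge\varrho^2\Big(\frac1{1600}-49\beta\Big)\ge\frac{\varrho^2}{2000}\ge c\min\{1,\ \varepsilon^2H/K_{\rm eff}\}.
$$
Combining this with (8) proves the theorem. ∎

## 6 Discussion

We have determined the exchange rate between the number and the length of episodes in mis-specified policy evaluation. Under reversibility, $n$ episodes extend the usable look-ahead by a factor of $\min\{K,\log n\}$. The exponent of this gain decreases linearly with the angle of the numerical range and vanishes for unrestricted chains. The example in Section 1.1 shows that standard TD with non-negative weights does not realize the gain.

Several questions remain. We did not optimize the constants or the statistical term, and the characterization (3) covers sample sizes at which mis-specification dominates the error. Our episodes start from the stationary law, and the rate for other initial laws is open. Finally, adaptation to $\theta$ uses a bound on $\varepsilon$, and we do not know whether one can adapt to both at once.

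## Appendix A. Proof of Lemma 2

By (F2), the function
$$
\Phi(y)=\frac{1+\zeta(y)^{1/\omega}}{1-\zeta(y)^{1/\omega}}
$$
maps the exterior of $L_\theta$ conformally onto the exterior of the unit disc and fixes infinity. The Faber polynomial $F_m$ is the polynomial part of $\Phi^m$ at infinity. It has degree $m$ and real coefficients.

For a compact convex set, Kövari and Pommerenke [13] proved that $|F_m-\Phi^m|\le1$ outside the set. For the segment $L_0$ this is immediate from $F_m=\Phi^m+\Phi^{-m}$. By the maximum principle, $|F_m|\le2$ on $L_\theta$.

If $|y-1|\le(4m)^{-\omega}$ and $y\notin L_\theta$, then $|\zeta(y)|^{1/\omega}\le1/(4m)$, so $|\Phi(y)|^m\le e^{2/3}\le2$. Thus $|F_m|\le3$ on this whole disc. Using the Schwarz lemma inside the disc and $|F_m|\le2$ on the rest of the lens, we obtain
$$
|F_m(y)-F_m(1)|\le5\min\{1,(4m)^\omega|1-y|\},\qquad y\in L_\theta.\tag{11}
$$

Put $t=10/m\le1/3$ and $M=(t^{-\omega}-1)/2$. Then $M\ge t^{-\omega}/3\ge m^\omega/300$. At $y_0=1+1/M$ we have $\zeta(y_0)=t^\omega$, so $\Phi(y_0)^m\ge e^{2tm}=e^{20}$. Hence $F_m(y_0)-F_m(1)\ge e^{20}-3\ge10^8$. Define
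$$
Q(y)=\frac{F_m(y)-F_m(1)}{F_m(y_0)-F_m(1)}.
$$
Since $(4m)^\omega\le4800M$, inequality (11) gives $|Q(y)|\le\frac1{10}\min\{1,M|1-y|\}$ on $L_\theta$. The lemma follows because $|b(y)|\ge\frac12\min\{1,M|1-y|\}$. ∎

## Appendix B. Proof of Lemma 3

Only the real part of $u$ is bounded on the lens, so we work with a local average of its modulus. Define
$$
U(\zeta)=u\Big(\frac{1+\zeta}{1-\zeta}\Big),\qquad J(\zeta)=\int_0^1|U(e^t\zeta)|^2\,dt .
$$
Off the segment $[1/e,1]$, the function $J$ is the squared norm of an analytic map into $L^2[0,1]$. Hence $J$ and $\log J$ are subharmonic there.

**Step 1: $J\le12$ on $\Sigma_\theta$.** This is immediate for $\theta=0$. For $\theta>0$, the function $v(w)=U(-e^w)$ is bounded and analytic on the strip $|\operatorname{Im}w|\le\theta$, and $v(\bar w)=\overline{v(w)}$. For real $x$, the Poisson formula for $\operatorname{Re}(v^2)$ gives
$$
0\le v(x)^2=\int_{\mathbb R}\operatorname{Re}\{v(t+i\theta)^2\}\,k(t-x)\,dt,\qquad k(t)=\frac1{2\theta}\operatorname{sech}\frac{\pi t}{2\theta}.
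$$
Since $|v|^2=2(\operatorname{Re}v)^2-\operatorname{Re}(v^2)$ and $\int k=1$, it follows that
$$
\int_{\mathbb R}|v(t+i\theta)|^2\,k(t-x)\,dt\le2 .
$$
Integrate this inequality over $x\in[t_0-1,t_0+2]$, and use $\int_{-1}^1k\ge\pi^{-1}\int_{-1}^1\operatorname{sech}\ge1/2$. We obtain $\int_{t_0}^{t_0+1}|v(t+i\theta)|^2dt\le12$ for every $t_0$. Thus $J\le12$ on both boundary rays. The maximum principle for bounded subharmonic functions extends this to the sector.

**Step 2: a bound around the vertex.** Put $R=m/(12K)$. If $|\zeta|\le R$ and $t\in[0,1]$, then $z=(1+e^t\zeta)/(1-e^t\zeta)$ satisfies $|z|\le1+m/K$. Since $|u(z)|\le e^m\max\{1,|z|\}^K$, we have $J\le e^{4m}$ on $\{|\zeta|\le R\}$.

The map $w=(\zeta/R)^{1/\omega}$ sends $\{|\zeta|<R\}\setminus\Sigma_\theta$ onto the right half of the unit disc. The harmonic measure of the semicircle at $w$ is
$$
\frac2\pi\arctan\frac{2\operatorname{Re}w}{1-|w|^2}\le\frac4\pi\arctan|w|\le2|w| .
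$$
The two-constants theorem gives $\log J\le\log12+8m|w|$ on this region. Together with Step 1, this shows that $J\le12e^8$ on the circle of radius
$$
R_0:=Rm^{-\omega}=1/(12Km^\kappa).
$$

**Step 3: conclusion.** Write $U(\zeta)=\sum_ja_j\zeta^j$. By Parseval's identity, the mean of $J$ on that circle is at least $\sum_j|a_j|^2R_0^{2j}$. Hence $|a_j|\le190R_0^{-j}$, and
$$
|U(\zeta)-U(0)|\le380|\zeta|/R_0\qquad\text{for }|\zeta|\le R_0/2 .
$$
Since $|\zeta(x)|\le1-x$, this proves the lemma when $1-x\le R_0/2$. Otherwise $|u(1)-u(x)|\le2\le4(1-x)/R_0$. ∎

## Appendix C. Proof of Lemma 4

Let $D$ be a common multiple of the sizes of all fibers of the observation maps, and take $\mathcal X=\mathcal O\times\{1,\dots,D\}$. The reward and the class depend only on the first coordinate.

Given a hidden model, assign to each $x=(o,j)$ a hidden state $\tau(x)$ with observation $o$. Choose $\tau$ uniformly among the assignments that use the states of each fiber equally often. From $x$, draw $z'$ by one hidden transition from $\tau(x)$, and move to a uniform point of $\tau^{-1}(z')$. In the stationary law, the mass of each hidden state is spread evenly over its preimage.

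This chain has positive transition probabilities. Its operator acts as the hidden operator on functions of $\tau$ and as zero on their orthogonal complement, so it satisfies SEC($\theta$). Its value function is $V\circ\tau$, and its approximation error is unchanged. Every such chain is therefore admissible in the definition of $\mathfrak M$.

We may clip any estimator to $[-1,1]$ and write its risk as the expected squared error at an independent test state. Condition on the model and on all $n(K+1)+1$ hidden states, whose law does not depend on $\tau$. The probability that two of the corresponding points of $\mathcal X$ coincide tends to zero as $D\to\infty$.

After averaging over $\tau$, the law of the second coordinates is invariant under permutations of $\{1,\dots,D\}$ applied separately for each observation. Given that no coincidence occurs, this law is therefore uniform over the configurations without coincidences. It is thus within $o(1)$, in total variation, of independent uniform indices that carry no information.

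Because the loss is bounded, the average risk of any estimator is at least the stated Bayes risk minus $o(1)$, uniformly over estimators. Letting $D\to\infty$ proves the lemma. ∎

## References

1. M. Akian, S. Gaubert, Z. Qu and O. Saadi. Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.*, 2022.
2. P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
3. A. Antos, C. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
4. Yu. M. Arlinskiĭ. A class of contractions in Hilbert space. *Ukrainian Math. J.*, 1987.
5. Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
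6. B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math.*, 2005.
7. P. Borwein and T. Erdélyi. Markov- and Bernstein-type inequalities for polynomials with restricted coefficients. *Ramanujan J.*, 1997.
8. M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 2017.
9. Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
10. D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
11. V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.
12. K. Itô. Complex multiple Wiener integral. *Japanese J. Math.*, 1952.
13. T. Kövari and Ch. Pommerenke. On Faber polynomials and Faber expansions. *Math. Z.*, 1967.
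14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. C. Lorpaiboon, S. C. Guo, J. Strahan, J. Weare and A. R. Dinner. Accurate estimates of dynamical statistics using memory. *J. Chem. Phys.*, 2024.
16. W. Mou, A. Pananjady and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*, 2023.
17. Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
18. A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
19. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
20. G. Szegő. Über einen Satz von A. Markoff. *Math. Z.*, 1925.
21. E. H. Thiede, D. Giannakis, A. R. Dinner and J. Weare. Galerkin approximation of dynamical quantities using trajectory data. *J. Chem. Phys.*, 2019.
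22. J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
23. R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
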